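# The Price of Efficient Adversarial AUC Optimization: A √log Δ Loss in Certified Radius, Optimal Under the Small-Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial AUC optimization trains a scorer to rank positive examples above negative ones when every input may be perturbed. Its convergence theory concerns a surrogate objective, and leaves open how much robust AUC an efficient method can secure. We study this question for the empirical certified AUC, which counts the pairs that stay strictly ordered under every $\ell_\infty$ attack, with no restriction on the scorer. Assuming the Small-Set Expansion Hypothesis (SSEH), we prove that for all constants $c\ge1$ and $\delta>0$, it is NP-hard to distinguish samples admitting certified AUC $1/2-\delta$ at radius $c\epsilon$ from samples where no scorer exceeds $\delta$ at radius $\epsilon$. If each example can be confused with at most $\Delta$ examples of the other class at radius $\epsilon$, for a large constant $\Delta$, the hardness persists up to $c=\Omega_\delta(\sqrt{\log\Delta})$. This order is optimal. We give a randomized polynomial-time algorithm whose expected certified AUC at radius $\epsilon$ is within $\delta$ of the optimum at radius $O_\delta(\sqrt{\log\Delta})\,\epsilon$.

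## 1. Introduction

The area under the ROC curve (AUC) is a standard measure for long-tail classification, because it does not depend on the class proportions. Hou et al. (2022) brought adversarial training to this measure. Their method, AdAUC, turns the pairwise square loss into an instance-wise min-max objective, and their analysis bounds the gradient of a regularized version of that objective. The natural next step would be a guarantee on the robust AUC itself.

There is reason to expect one. Over unrestricted models, the best robust accuracy and the best robust cross-entropy of a binary sample are computable in polynomial time (Bhagoji et al., 2019; 2021). Even if AUC is harder, a learner could settle for a somewhat smaller radius than its competitor. This leads to the following question:

*How much of the perturbation radius must an efficient learner give up to match the best robust AUC?*

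We consider the certified AUC, in which a pair counts only if no attack can reverse or tie it. Let $\Delta$ bound the number of opposite-class examples whose perturbation balls meet the ball of a given example. Our contributions are as follows.

First, we prove under SSEH that **no constant sacrifice of radius is enough**. An efficient learner cannot certify even a $\delta$ fraction of the pairs at radius $\epsilon$, although almost half can be certified at radius $c\epsilon$. This holds in dimension $O(\log n)$, and for $c$ of order $\sqrt{\log\Delta}$ when $\Delta$ is a large constant.

Second, we give a matching algorithm that needs no hypothesis. It solves cross-entropy adversarial training over unrestricted scorers, and then breaks the ties of that solution with a semidefinite program.

Finally, we combine the two results. Under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, for every fixed additive accuracy below $1/2$, the necessary loss in radius is $\Theta(\sqrt{\log\Delta})$. This is a worst-case limit on any improvement of AdAUC, whatever its loss, architecture or optimizer.

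The treatment of ties matters. The lower bound covers every tie credit below $1/2$, and every learner whose output has no ties. It does not cover learners that deliberately tie pairs and receive half credit for them (Remark 1).

## 2. Related Work

### 2.1 AUC Optimization

Ying et al. (2016) rewrote square-loss AUC maximization as a saddle-point problem, and Hou et al. (2022) added input perturbations. Bitterwolf et al. (2020) certify a worst-case AUC in out-of-distribution detection. Our objective is the certified AUROC of arXiv:2612.48106, evaluated with exact score bounds. These works train or certify particular models. We ask what any efficient method can achieve.

### 2.2 Adversarial Training

Bhagoji et al. (2019; 2021) express optimal robust classification through a conflict graph, which we also use. Huber and Strassen (1973) and Frank and Niles-Weed (arXiv:2206.09098) construct attacks that are least favorable for all thresholds or losses at once. Proposition 2 is a finite form of this known structure.

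### 2.3 Hardness of Approximation

At a single radius, our problem is the bipartite case of precedence-constrained scheduling studied by Woeginger (2003). Negatives are unit-time jobs, and positives are unit-weight jobs that wait for them. Bansal and Khot (2009) proved the optimal factor-two hardness for this scheduling problem under a variant of the Unique Games Conjecture. Manurangsi (2017) proved the corresponding gap for bicliques under SSEH.

These are the closest lower bounds, and they correspond to $c=1$. Their planted solutions discard a few vertices, and nothing controls paths through those vertices. A gap between two radii requires a planted solution that varies slowly along all short paths from most vertices.

The quantity $\sqrt{\log\Delta}$ also governs vertex expansion (Louis et al., 2013; see also Ghoshal and Louis, arXiv:2311.17001), and our rounding uses the same bound on Gaussian maxima. Their hardness result concerns the size of a one-step boundary. It supplies neither a wide separation nor the near-zero soundness needed here.

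Our reduction borrows several ideas:

- Symmetrized tuples and refresh noise come from Raghavendra and Steurer (2010).
- A state in which a vertex may be replaced freely comes from Raghavendra et al. (2012) and Manurangsi (2017).
- Degree reduction by expanders follows Moshkovitz and Raz (2010).
- Lemma 3 is a variant of Borell's (1982) reverse hypercontractivity. It replaces the "It Ain't Over Till It's Over" theorem (Mossel et al., 2010), and is close in spirit to the martingale proof of Eldan et al. (2023).

## 3. Preliminaries

### 3.1 Certified AUC

A sample has positives $x_i^+$, $i\in[n^+]$, and negatives $x_j^-$, $j\in[n^-]$, in $\mathbb Q^d$. Let $n=n^++n^-$. Distances are in $\ell_\infty$, and $B_\epsilon(x)$ is the closed ball. For a bounded scorer $h$, write
$$\underline h_\epsilon(x)=\inf_{B_\epsilon(x)}h,\qquad \overline h_\epsilon(x)=\sup_{B_\epsilon(x)}h .$$
A pair $(i,j)$ is *certified* if $\underline h_\epsilon(x_i^+)>\overline h_\epsilon(x_j^-)$. Define
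$$\mathsf{AUC}_\epsilon(h)=\frac{\#\{\text{certified pairs}\}}{n^+n^-},\qquad \mathsf{OPT}(\epsilon)=\max_h\mathsf{AUC}_\epsilon(h).$$

For continuous $h$, this is the strict AUC under the worst joint attack on the sample, which lowers every positive and raises every negative. Hou et al. write AUC with a non-strict inequality. The two versions agree when worst-case scores do not tie, but the non-strict one gives a constant scorer the value 1.

### 3.2 Learning Framework

The *conflict graph* at radius $\epsilon$ joins $i$ and $j$, written $i\sim j$, when $\|x_i^+-x_j^-\|\le2\epsilon$. An *efficient learner* runs in polynomial time and returns a scorer that can be evaluated in polynomial time.

| Notation | Description |
|---|---|
| $\epsilon$ | Radius that the learner certifies |
| $c\epsilon$ | Radius that the competitor certifies |
| $\Delta$ | Bound on conflict degrees at radius $\epsilon$ |
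| $\delta$ | Additive accuracy |

## 4. Methodology

All proofs are in Appendix A.

### 4.1 Reformulation of the Problem

Assign an ordered value $v_j$ to each negative. Put $u_i(v)=\min_{j\sim i}v_j$, with $\min\emptyset=+\infty$. Let $\mathrm{val}_\epsilon(v)$ be the fraction of pairs with $u_i(v)>v_j$.

**Proposition 1.** *(a) From $v$, one can construct in polynomial time a continuous piecewise-linear $h:\mathbb R^d\to[0,1]$ with $\mathsf{AUC}_\epsilon(h)\ge\mathrm{val}_\epsilon(v)$.*

*(b) From any $h$, one evaluation per conflict yields a $v$ with $\mathrm{val}_\epsilon(v)\ge\mathsf{AUC}_\epsilon(h)$.*

*In particular, $\mathsf{OPT}(\epsilon)=\max_v\mathrm{val}_\epsilon(v)$.*

Over unrestricted scorers, cross-entropy adversarial training is the program
$$\textbf{(CE)}\qquad\max_{u,v\in[0,1]}\ \sum_i\ln u_i+\sum_j\ln(1-v_j)\quad\text{subject to } u_i\le v_j\ \text{ for } i\sim j .$$
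It is solvable exactly in polynomial time (Bhagoji et al., 2021, Theorem 3 and the complexity analysis following it). Its solution defines *blocks* $I_t=\{i:u_i=t\}$ and $J_t=\{j:v_j=t\}$. In scheduling, these form Sidney's (1975) decomposition.

**Proposition 2.** *We have $I_0=J_1=\emptyset$. Every nonempty block with $0<t<1$ satisfies $|I_t|/|J_t|=t/(1-t)$. It also carries a distribution $\pi_t$ on its conflicting pairs whose marginals are uniform on $I_t$ and on $J_t$.*

**Remark 1.** If ties receive half credit, the solution of (CE) is already optimal, as the least-favorable-pair theory predicts (see Appendix A.2). The difficulty lies in turning its ties into certified comparisons.

### 4.2 Training Strategy

Let $\mathcal T=\bigcup_t I_t\times J_t$ be the set of tied pairs. We place the examples on a sphere, keeping conflicting examples close and separating tied pairs as much as possible.

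> **Algorithm 1: Certified tie-breaking**
>
> **Input:** the sample, $\epsilon$, $\delta$, $\Delta$. Set $b=\lceil\log_2(2/\delta)\rceil$ and $\gamma=\delta/(12b\sqrt{\ln 2\Delta})$.
>
> 1. Solve (CE).
> 2. Find unit vectors $\mathbf p_x$, one per example, that minimize $\frac1{n^+n^-}\sum_{(i,j)\in\mathcal T}\langle\mathbf p_i,\mathbf p_j\rangle$ up to error $\delta/4$. The constraints are that all inner products are nonnegative, and that $\|\mathbf p_i-\mathbf p_j\|_2\le\gamma$ for $i\sim j$.
> 3. Draw independent standard Gaussian vectors $\mathbf g_1,\dots,\mathbf g_b$. The *hash* of $x$ is the string of signs of $\langle\mathbf g_l,\mathbf p_x\rangle$.
> 4. Give each example the key (block index, hash), ordered lexicographically. Let $v_j$ be the key of negative $j$.
> 5. **Return** the scorer of Proposition 1(a).

**Theorem 1.** *Let $\delta\in(0,1)$, and suppose that each positive has at most $\Delta\ge1$ conflicts at radius $\epsilon$. Algorithm 1 runs in polynomial time, and its output satisfies*
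$$\mathbb E\,\mathsf{AUC}_\epsilon(h)\ge\mathsf{OPT}(c\epsilon)-\delta\qquad\text{for some }c=O\!\left(\delta^{-3/2}\log(2/\delta)\sqrt{\log 2\Delta}\right).$$

**Remark 2.** By exchanging the classes, we may instead bound the degrees of the negatives. Hence $\Delta=\min(n^+,n^-)$ is always admissible. On long-tail data, the loss in radius is controlled by the size of the tail class alone.

### 4.3 Lower Bound Analysis

Represent a regular weighted graph on $V$ by a symmetric stochastic matrix $G$. Let $\Phi(S)$ be the probability that one step from a uniform vertex of $S$ leaves $S$.

**Assumption 1 (SSEH; Raghavendra and Steurer, 2010).** *For every $\eta>0$ there is $\beta\in(0,1/2]$ such that it is NP-hard to distinguish the following cases.*

- *YES: some $S$ of size $\beta|V|$ has $\Phi(S)\le\eta$.*
- *NO: every $S$ of size $\beta|V|$ has $\Phi(S)\ge1-\eta$.*

**Theorem 2.** *Assume SSEH. Fix $\delta\in(0,1/4)$, an integer $c\ge1$ and a rational $\epsilon>0$. It is NP-hard to distinguish samples with*
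$$\mathsf{OPT}(c\epsilon)\ge\tfrac12-\delta\qquad\text{from samples with}\qquad\mathsf{OPT}(\epsilon)\le\delta .$$
*This holds in dimension $O_{c,\delta}(\log n)$, and when every example has at most*
$$\Delta=\exp\!\big(C c^2\delta^{-2}\ln^3(1/\delta)\big)$$
*conflicts at radius $\epsilon$. Here $C$ is an absolute constant.*

**Corollary 1.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $\delta\in(0,1/2)$. For each constant $\Delta\ge2$, let $c^*(\Delta)$ be the infimum of the $c\ge1$ for which some randomized efficient learner guarantees*
$$\mathbb E\,\mathsf{AUC}_\epsilon(h)\ge\mathsf{OPT}(c\epsilon)-\delta$$
*on all samples with conflict degrees at most $\Delta$. Then $c^*(\Delta)=\Theta_\delta(\sqrt{\log\Delta})$.*

**Remark 3.** Adding $n^+$ positives far from all negatives changes the gap to $3/4-\delta$ versus $1/2+\delta$. It is therefore hard to beat $1/2$ noticeably even when a competitor nearly reaches $3/4$ at a much larger radius. If ties receive credit $\tau<1/2$, the gap of Theorem 2 becomes $1/2-\delta$ versus $\tau+\delta$.

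**Remark 4.** Optimizing the surrogate better does not help on these samples. Their conflict multigraphs are biregular, so the mean of $\underline h_\epsilon$ over positives is at most the mean of $\overline h_\epsilon$ over negatives. By Jensen's inequality, a constant scorer then minimizes every convex nonincreasing pairwise loss under attack. This includes the square loss on $[0,1]$-valued scores from which AdAUC starts.

The proof of Theorem 2 labels examples by multisets of vertices of $G$, each carrying one of $k$ heights. Along a conflict, heights change by at most one, and a vertex at height zero may be replaced freely. In the YES case, the largest height of a vertex in $S$ changes slowly and ranges widely, which gives a radius of order $k$. In the NO case, every function of the multiset is smooth after noise. We show that $\exp(O_\delta(k^2))$ neighbors then suffice to hit any large set.

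## 5. Conclusion

Under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, matching the best empirical certified AUC in polynomial time costs a factor $\Theta(\sqrt{\log\Delta})$ in radius. The lower bound is for worst-case samples, $\ell_\infty$ attacks and each constant $\Delta$. It says nothing against good performance on particular benchmarks. The optimal dependence on $\delta$, the case of $\Delta$ growing with $n$, and the case of $\ell_2$ attacks remain open.

## A. Proofs of Main Results

### A.1 Proof of Propositions 1 and 2

**Proposition 1(a).** Rescale the values $v_j$ into $[0,1)$, preserving order and ties. Let $1/\Lambda$ be the smallest positive distance between a positive ball and a negative ball, with $\Lambda=1$ if there is none. Define
$$h(x)=\min\Big\{1,\ \min_j\big[v_j+\Lambda\,\mathrm{dist}(x,B_\epsilon(x_j^-))\big]\Big\}.$$
Then $\overline h_\epsilon(x_j^-)\le v_j$ and $\underline h_\epsilon(x_i^+)\ge\min\{1,u_i(v)\}$. Every pair counted by $\mathrm{val}_\epsilon(v)$ is therefore certified.

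**Proposition 1(b).** For $i\sim j$, the midpoint $x_{ij}$ lies in both balls. Put $v_j=\max_{i\sim j}h(x_{ij})$, with $\max\emptyset=-\infty$. Then $v_j\le\overline h_\epsilon(x_j^-)$ and $u_i(v)\ge\underline h_\epsilon(x_i^+)$. ∎

**Proposition 2.** An isolated positive has $u_i=1$, and an isolated negative has $v_j=0$. All other variables lie in $(0,1)$, because the optimum is finite. The KKT conditions give multipliers $\lambda_{ij}\ge0$, supported on conflicts with $u_i=v_j$, such that at non-isolated vertices
$$\sum_j\lambda_{ij}=\frac1{u_i},\qquad\sum_i\lambda_{ij}=\frac1{1-v_j}.$$
Summing over block $t$ gives $|I_t|/t=|J_t|/(1-t)$. Normalizing $\lambda$ on the block gives $\pi_t$. ∎

### A.2 Proof of Theorem 1

Let $q=\lceil4/\delta\rceil$ and $c=2+2\sqrt{q+1}/\gamma$. Let $N_\times=\sum_{s>t}|I_s||J_t|$. Step 2 of the algorithm is a bounded semidefinite program in the Gram matrix. It has the strictly feasible point $(1-\gamma^2/4)\mathbf 1\mathbf 1^\top+(\gamma^2/4)I$, so it can be solved to the stated accuracy in polynomial time.

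**Step 1: the competitor needs few values.** Let $h_0$ attain $\mathsf{OPT}(c\epsilon)$, with worst-case scores $u_i^0$ and $v_j^0$. Let $F(z)$ be the fraction of negatives with $v_j^0<z$, and put $h^*=\lfloor qF(h_0)\rfloor$.

Fix a positive $i$, and let $l=\lfloor qF(u_i^0)\rfloor$. Then $h^*$ certifies $i$ against every negative with $F(v_j^0)<l/q$. These negatives form a fraction at least $l/q\ge F(u_i^0)-1/q$. Hence $h^*$ takes values in $\{0,\dots,q\}$, and
$$\mathsf{AUC}_{c\epsilon}(h^*)\ge\mathsf{OPT}(c\epsilon)-1/q .$$
In Steps 2 and 3, "certified" refers to $h^*$ at radius $c\epsilon$.

**Step 2: pairs from different blocks.** If $i\sim j$ and $i'\sim j'$, then $(i,j')$ and $(i',j)$ cannot both be certified. Otherwise we would have both $h^*(x_{ij})>h^*(x_{i'j'})$ and the reverse inequality.

Take nonempty blocks $0<t<s<1$, and draw conflicts independently from $\pi_s$ and $\pi_t$. It follows that the certified fractions of $I_s\times J_t$ and $I_t\times J_s$ sum to at most 1. Proposition 2 gives $|I_t||J_s|\le|I_s||J_t|$. So these two sets together contain at most $|I_s||J_t|$ certified pairs. The same bound is immediate if $s=1$ or $t=0$. At most $N_\times$ pairs outside $\mathcal T$ are therefore certified.

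If ties receive half credit, the credits of $(i,j')$ and $(i',j)$ still sum to at most 1, for any scorer. The same argument, applied also with $s=t$, bounds the total credit by $N_\times+|\mathcal T|/2$. The solution of (CE) attains this value, which proves Remark 1.

**Step 3: pairs within a block.** Put $\rho=(c-2)\epsilon$ and
$$\psi_l(x)=\max\{0,\ 1-\mathrm{dist}(x,\{h^*=l\})/\rho\},\qquad l=0,\dots,q .$$
The vector $\psi(x)$ is nonnegative and has a coordinate equal to 1. Define $\mathbf p_x^*=\psi(x)/\|\psi(x)\|_2$. This is the projection of $\psi(x)$ onto the Euclidean unit ball, and that projection is 1-Lipschitz. For $i\sim j$ we obtain
$$\|\mathbf p^*_i-\mathbf p^*_j\|_2\le\sqrt{q+1}\cdot2\epsilon/\rho=\gamma .$$
Thus $\mathbf p^*$ is feasible for the semidefinite program.

Draw $(i,j)$ and $(i',j')$ independently from $\pi_t$. Suppose that $(i,j')$ or $(i',j)$ is certified. Then $h^*$ takes disjoint sets of values on $B_\rho(x_i^+)$ and $B_\rho(x_{j'}^-)$. In the second case, this is because these balls lie in $B_{c\epsilon}(x_j^-)$ and $B_{c\epsilon}(x_{i'}^+)$, respectively. In both cases $\langle\mathbf p_i^*,\mathbf p_{j'}^*\rangle=0$.

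The two cases are mutually exclusive, so their indicators sum to at most $1-\langle\mathbf p_i^*,\mathbf p_{j'}^*\rangle$. Taking expectations and adding Step 2 gives
$$n^+n^-\,\mathsf{AUC}_{c\epsilon}(h^*)\le N_\times+\frac12\sum_{(i,j)\in\mathcal T}\big(1-\langle\mathbf p_i^*,\mathbf p_j^*\rangle\big).\tag{1}$$

**Step 4: rounding.** Every neighbor of a positive in $I_s$ has block index at least $s$. So the output certifies all $N_\times$ pairs. Call a positive *intact* if all its neighbors share its hash. The output also certifies $(i,j)\in\mathcal T$ whenever $i$ is intact and has the larger hash.

Let $\alpha\in[0,\pi/2]$ be the angle between $\mathbf p_i$ and $\mathbf p_j$. As in Goemans and Williamson (1995), the hashes coincide with probability $(1-\alpha/\pi)^b$. This is at most $\cos\alpha+2^{-b}$: the former is convex, the latter is concave, and the inequality holds at both endpoints. Negating all the Gaussians reverses the order of the hashes. So $i$ has the larger hash with probability at least $\frac12(1-\langle\mathbf p_i,\mathbf p_j\rangle-2^{-b})$.

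For each neighbor $j$ of $i$, write $\mathbf p_j=\cos\alpha_j\,\mathbf p_i+\sin\alpha_j\,\mathbf e_j$, where $\mathbf e_j\perp\mathbf p_i$ is a unit vector. Since $\gamma\le1$, we have $\tan\alpha_j\le2\gamma$. A Gaussian $\mathbf g$ can separate $i$ from a neighbor only if
$$|\langle\mathbf g,\mathbf p_i\rangle|\le2\gamma\max_{j\sim i}|\langle\mathbf g,\mathbf e_j\rangle| .$$
The two sides are independent, and the maximum has mean at most $\sqrt{2\ln2\Delta}$. This event therefore has probability at most $3\gamma\sqrt{\ln2\Delta}$. Hence $i$ fails to be intact with probability at most $\delta/4$.

Combining these estimates with (1) and the near-optimality of $\mathbf p$ gives
$$\mathbb E\,\mathsf{AUC}_\epsilon(h)\ge\mathsf{OPT}(c\epsilon)-\frac1q-\frac\delta8-2^{-b-1}-\frac\delta4\ge\mathsf{OPT}(c\epsilon)-\frac{7\delta}8 .$$
The remaining $\delta/8$ covers finite-precision sampling. ∎

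### A.3 Proof of Technical Lemmas

Let $G$ be an instance of Assumption 1 with $\eta<1$ and $\beta|V|\ge2$. Fix integers $k\ge2$ and $\lambda\ge1$, and fix $\theta,\xi\in(0,1)$ with integer reciprocals. Define
$$r=24k^2,\qquad m=\theta^{-r},\qquad R=\lceil\lambda/\beta\rceil,\qquad\Omega=V\times\{0,\dots,k-1\}.$$
Thus $\lambda\le R\beta\le2\lambda$. We call the second coordinate of a point of $\Omega$ its *height*. Expectations over $V$, $\Omega$ and $\Omega^R$ are uniform.

We use two Markov kernels on $\Omega$. Both preserve the uniform distribution.

- **Height step.** With probability $1/2$, move from $(w,t)$ to $(w,\min\{t+1,k-1\})$. Otherwise, move to $(w,t-1)$ if $t\ge1$, and to $(w',0)$ with $w'$ uniform if $t=0$.
- **Noise step $A$.** With probability $1-\xi$, move the vertex by one step of $G$ and keep the height. Otherwise, draw a fresh uniform point of $\Omega$.

The following **experiment** underlies the reduction.

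1. Independently for each $l\in[R]$, draw $z_l^0$ uniformly, and obtain $z_l^1$ from it by a height step. Call this table $Z$.
2. Independently for each $\nu\in[m]$, draw $\sigma\in\{0,1\}^R$ uniformly and form $Z^\sigma=(z_l^{\sigma_l})_{l}$. Apply an independent noise step to each coordinate, and call the result $Y_\nu$.

Each $Y_\nu$ is uniform on $\Omega^R$, and the $Y_\nu$ are i.i.d. given $Z$.

**Lemma 1.** *Every $\varphi:\Omega\to\mathbb R$ satisfies $\mathbb E(\varphi(z^0)-\varphi(z^1))^2\ge\mathrm{Var}(\varphi)/(2k^2)$.*

*Proof.* Let
$$D_1=\mathbb E_w\sum_{t<k-1}(\varphi(w,t+1)-\varphi(w,t))^2,\qquad D_0=\mathbb E_{w,w'}(\varphi(w,0)-\varphi(w',0))^2 .$$
The left side of the claim equals $(2D_1+D_0)/(2k)$. Join two independent uniform points by descending to height zero, changing the vertex, and ascending. This path has fewer than $2k$ steps. Cauchy–Schwarz gives $2\mathrm{Var}(\varphi)\le2k(2D_1+D_0)$. ∎

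**Lemma 2.** *Suppose that $G$ is a NO instance. Let $f:\Omega^R\to[0,1]$ be invariant under permutations of the coordinates, and let $F=A^{\otimes R}f$. For every coordinate, and every fixing $y$ of the other coordinates,*
$$\mathbb E_z\big|F(y,z)-\mathbb E_{z'}F(y,z')\big|^3\le\zeta/R,\tag{2}$$
*where $\zeta=1026\,\lambda(k/\xi)^2\eta^{1/6}$.*

*Proof.* We first record a consequence of the NO case. If $U,U'\subseteq V$ have density at most $M'\beta$, with $M'\ge1$, then
$$\mathbb E[\mathbf 1_U\,G\mathbf 1_{U'}]\le16M'^2\eta\beta.\tag{3}$$
To see this, cut each set into at most $4M'$ pieces of size at most $\lfloor\beta|V|/2\rfloor$. Any two pieces lie in a common set of size $\beta|V|$. So each pair of pieces contributes at most $\eta\beta$.

Let $g(z)$ be the mean of $f(\tilde y,z)$, where $\tilde y$ is obtained from $y$ by noise steps. Then $F(y,\cdot)=Ag$. Condition on which coordinates of $y$ are refreshed, say $j$ of them, and on the new values of the others.

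Together with a uniform $z$, the refreshed coordinates are $j+1$ independent variables in which $f$ is symmetric. The centered conditional expectations of $f$ given each one are orthogonal and have equal variance. Each variance is therefore at most $1/(4(j+1))$. Variance is convex and $j\sim\mathrm{Bin}(R-1,\xi)$, so
$$\mathrm{Var}(g)\le\mathbb E\,\frac1{4(j+1)}\le\frac1{4\xi R}.$$

Put $g_t(w)=g(w,t)-\mathbb Eg$ and $M=k/\xi$. Then $|g_t|\le1$ and $\mathbb Eg_t^2\le k\,\mathrm{Var}(g)\le M\beta$. At $z=(w,t)$, the deviation in (2) equals $(1-\xi)\,Gg_t(w)$.

Let $\tau=\eta^{1/6}$, $U=\{|Gg_t|>\tau\}$ and $U'=\{|g_t|>\tau/2\}$. Since $G$ is an $L^2$ contraction, both sets have density at most $4M\beta/\tau^2$. On $U$ we have $G\mathbf 1_{U'}\ge\tau/2$. By (3), the density of $U$ is at most
$$\frac2\tau\cdot16\Big(\frac{4M}{\tau^2}\Big)^2\eta\beta=512M^2\tau\beta .$$
Splitting the third moment according to $U$ gives
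$$\mathbb E|Gg_t|^3\le\tau M\beta+512M^2\tau\beta\le513M^2\tau\beta .$$
Average over $t$ and use $\beta\le2\lambda/R$. ∎

**Lemma 3.** *There is $\zeta_0>0$, depending only on $k$ and $\theta$, with the following property. Let $f:\Omega^R\to\{0,1\}$ have mean $a>0$. Suppose that $F=A^{\otimes R}f$ satisfies (2), for all coordinates and fixings, with some $\zeta\le\zeta_0$. Then*
$$\Pr[f(Y_1)=\dots=f(Y_m)=0]\le(3\theta/a)^2 .$$

*Proof.* Put $\tilde F=\theta+(1-\theta)F$. This function takes values in $[\theta,1]$, has mean at least $a$, and satisfies (2). Let $M_l$ be its conditional mean given the first $l$ coordinates. Define
$$N_l=\Big(\mathbb E_{\sigma\in\{0,1\}^l}\,M_l(z_1^{\sigma_1},\dots,z_l^{\sigma_l})^r\Big)^{1/r}.$$
We show that $N_l^{-2}$ is nearly a supermartingale.

Condition on the first $l-1$ pairs of the table. For $\sigma\in\{0,1\}^{l-1}$, let $Z^\sigma$ denote the selected prefix. Put
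$$\varphi_\sigma(z)=\frac{M_l(Z^\sigma,z)}{M_{l-1}(Z^\sigma)}-1 .$$
Let $\varphi$ be the average of the $\varphi_\sigma$ with weights proportional to $M_{l-1}(Z^\sigma)^r$. Then $\mathbb E\varphi=0$ and $1+\varphi\in[\theta,1/\theta]$. Since (2) holds for every fixing, Jensen's inequality gives $\mathbb E|\varphi|^3\le\zeta/(\theta^3R)$.

Write $s_0=\varphi(z_l^0)$ and $s_1=\varphi(z_l^1)$. Convexity of the $r$-th power gives
$$\frac{N_l^{-2}}{N_{l-1}^{-2}}\le\Big(\frac{(1+s_0)^r+(1+s_1)^r}2\Big)^{-2/r}.$$
The right side is smooth on the compact square $[\theta-1,1/\theta-1]^2$. By Taylor's theorem at the origin, it is at most
$$1-(s_0+s_1)+\tfrac32(s_0^2+s_1^2)-\tfrac{r+2}4(s_0-s_1)^2+C_0(|s_0|^3+|s_1|^3),$$
where $C_0$ depends only on $r$ and $\theta$.

The linear term has mean zero. By Lemma 1, the quadratic terms have mean at most
$$\Big(3-\frac{r+2}{8k^2}\Big)\mathbb E\varphi^2\le0 .$$
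Iterating over $l$ gives
$$\mathbb EN_R^{-2}\le e^{2C_0\zeta/\theta^3}a^{-2}\le\tfrac94a^{-2},$$
provided that $\zeta_0$ is small enough.

Now let $W=\mathbb E_\sigma F(Z^\sigma)$ and $x=(mW)^{1/r}$. Minkowski's inequality and $F^r\le F$ give
$$N_R\le\theta+W^{1/r}=\theta(1+x).$$
Given $Z$, the event in the lemma has probability
$$(1-W)^m\le e^{-x^r}\le\frac4{(1+x)^2}\le4\theta^2N_R^{-2}.$$
The middle inequality is trivial for $x\le1$. For $x\ge1$, it follows from $(1+x)^2e^{-x}\le4/e$. Taking expectations completes the proof. ∎

**Lemma 4.** *Let $H$ be a graph with $n\ge2$ vertices and degrees at most $\Delta\ge2$. In polynomial time, one can embed it in $\ell_\infty^d$, with $d\le2\Delta^{2c+1}\lceil\log_2n\rceil$, so that the distance between any $x$ and $y$ is $2\epsilon\min\{\mathrm{dist}_H(x,y),c+1\}$.*

*Proof.* We use a Fréchet embedding. Greedily color the vertices with at most $\Delta^{2c+1}$ colors, so that distinct vertices within distance $2c$ have different colors. Also give the vertices distinct binary names. For each color, bit position and bit value, let $U$ be the set of matching vertices. Add the coordinate $2\epsilon\min\{\mathrm{dist}_H(\cdot,U),c+1\}$.

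No coordinate exceeds the claimed distance. Conversely, take $x\ne y$ and let $l=\min\{\mathrm{dist}_H(x,y),c+1\}$. The ball of radius $l-1$ about $y$ excludes $x$, and contains at most one vertex of the color of $x$. Some $U$ therefore contains $x$ and avoids this ball. Its coordinate differs by at least $2\epsilon l$ between $x$ and $y$. ∎

### A.4 Proof of Theorem 2

We use one standard fact about expanders. For every $\omega\in(0,1/2)$ there is $D=\omega^{-O(1)}$ such that, on any number of vertices, one can construct in polynomial time a $D$-regular multigraph whose nontrivial normalized eigenvalues have modulus at most $\omega$. It follows by adding loops to the constant-degree expanders of Dinur (2007, Lemma 2.1) and taking a power.

**Parameters.** Set
$$\theta=\frac1{\lceil14/\delta\rceil},\qquad\lambda=\lceil2\ln(2/\delta)\rceil,\qquad k=\Big\lceil\frac{12c\lambda}\delta\Big\rceil,\qquad\omega=\frac\theta{\sqrt m},\qquad\Delta=mD .$$
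Then $\ln\Delta=O(k^2\ln(1/\theta))=O(c^2\delta^{-2}\ln^3(1/\delta))$, as required.

Next choose $\xi\le\delta/(16m\lambda\Delta^{c+1})$ with integer reciprocal. Finally, choose $\eta\le\xi$ so small that the $\zeta$ of Lemma 2 is at most $\zeta_0$. Assumption 1 now fixes $\beta$, and hence $R$. None of these constants depends on $|V|$.

We may assume that the entries of $G$ have a common denominator of polynomial size. Indeed, start from Assumption 1 with $\eta/2$. Round the off-diagonal entries down to multiples of $1/\lceil2|V|/\eta\rceil$, and put the remainder on the diagonal. This changes each $\Phi(S)$ by at most $\eta/2$. The experiment is then a function of a uniform *seed* from a set of polynomial size.

**Construction.**

- There is one positive for each seed $i$.
- There is one negative for each pair $(i,\nu)$ with $\nu\in[m]$. Its *label* is the multiset of coordinates of $Y_\nu(i)$.
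- Negatives with the same label form a *cloud*. Place an expander as above on each cloud.
- Join positive $i$ to all expander neighbors of $(i,1),\dots,(i,m)$.

Counted with multiplicity, positives have degree $mD=\Delta$ and negatives have degree $D$. Embed this bipartite graph $H$ by Lemma 4. At radius $\epsilon$, the conflict graph is $H$. At radius $c\epsilon$, a positive and a negative conflict exactly when their distance in $H$ is at most $c$.

**Completeness.** Let $S$ be a YES set, and put $\chi(w,t)=t\,\mathbf 1[w\in S]$. The *level* of a tuple or multiset is the maximum of $\chi$ over its entries. A negative has the level of its label. A positive has the level of the tuple $(z_l^0)_l$ in its table.

A height step changes $\chi$ by at most one. This includes a vertex replacement, which occurs only where $\chi=0$. A noise step from a uniform point changes $\chi$ with probability at most $2\beta(\eta+\xi)$.

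Call a positive *bad* if any of its $mR$ noise steps changes $\chi$. The fraction of bad positives is at most $4m\lambda(\eta+\xi)$. Along every edge at a positive that is not bad, the level changes by at most one.

Each bad positive is within distance $c$ of at most $\Delta^{c+1}$ vertices. By the choice of $\xi$ and $\eta$, all but a $\delta/2$ fraction of the positives have no bad positive within distance $c$. Let $v_j$ be the level of negative $j$. At radius $c\epsilon$, each of these positives satisfies
$$u_i(v)\ge\mathrm{level}(i)-c .$$

The levels $L$ and $L'$ of an independent uniform positive and negative are i.i.d. They satisfy
$$\Pr[L=0]=\big(1-\beta(1-1/k)\big)^R\le e^{-\lambda/2}\le\frac\delta2,\qquad\Pr[L=t]\le\frac{R\beta}k\le\frac{2\lambda}k\quad(t\ge1).$$
Hence $\Pr[|L-L'|\le c]\le\delta/2+(2c+1)2\lambda/k\le\delta$. By symmetry, $\Pr[L>L'+c]\ge(1-\delta)/2$. Proposition 1 gives
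$$\mathsf{OPT}(c\epsilon)\ge\frac{1-\delta}2-\frac\delta2=\frac12-\delta .$$

**Soundness.** Let $G$ be a NO instance, and let $T$ be a set of negatives of density $a>0$. We bound the fraction of positives that have no neighbor in $T$.

Let $f(y)=1$ if $T$ has density at least $a/2$ in the cloud labeled by $y$, and let $f(y)=0$ otherwise. This function is invariant under permutations. Cloud sizes are proportional to the probabilities of their labels, so $\mathbb Ef\ge a/2$. By Lemmas 2 and 3, at most a $(6\theta/a)^2$ fraction of the seeds have $f(Y_\nu)=0$ for all $\nu$.

Consider a cloud in which $T$ has density $p\ge a/2$. Averaging $\mathbf 1_T$ over expander neighbors gives a function with mean $p$ and variance at most $\omega^2p$. By Chebyshev's inequality, it vanishes on at most an $\omega^2/p\le2\omega^2/a$ fraction of the cloud. Call these negatives *exceptional*. The fraction of seeds $i$ for which some $(i,\nu)$ is exceptional is at most $2m\omega^2/a=2\theta^2/a$.

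Every other seed has a neighbor in $T$. So the fraction of positives with no neighbor in $T$ is at most
$$\frac{36\theta^2}{a^2}+\frac{2\theta^2}a\le\Big(\frac{7\theta}a\Big)^2 .$$

Now take any $v$, and sort the negatives by increasing value. If $u_i(v)$ exceeds the $l$-th value, then $i$ has no neighbor among the first $l$ negatives. Therefore
$$\mathrm{val}_\epsilon(v)\le\frac1{n^-}\sum_{l=1}^{n^-}\min\Big\{1,\Big(\frac{7\theta n^-}l\Big)^2\Big\}\le\int_0^1\min\Big\{1,\Big(\frac{7\theta}a\Big)^2\Big\}\,da\le14\theta\le\delta .$$
By Proposition 1, $\mathsf{OPT}(\epsilon)\le\delta$. ∎

### A.5 Proof of Corollary 1

The upper bound is Theorem 1. For the lower bound, put $\delta'=(1/2-\delta)/3$. For large $\Delta$, Theorem 2 applies with accuracy $\delta'$, degrees at most $\Delta$, and an integer $c=\Omega_\delta(\sqrt{\log\Delta})$.

Suppose that a learner met the guarantee with a factor at most $c$. On YES instances, its expected certified AUC would be at least $1/2-\delta'-\delta=2\delta'$. It would therefore exceed $\delta'$ with probability at least $\delta'$. Proposition 1(b) converts such an output into a vector $v$ with $\mathrm{val}_\epsilon(v)>\delta'$, which can be checked in polynomial time. No such vector exists on NO instances. Repeating the learner would place NP in BPP.

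For bounded $\Delta$, the lower bound follows from $c^*(\Delta)\ge1$. ∎
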